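\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\R{\mathbb{R}}
\def\cL{\mathcal{L}}
\def\cI{\mathcal{I}}
\def\cJ{\mathcal{J}}
\numberwithin{equation}{section}

\title[Singular Control of Reflected Jump-Diffusions]{Optimal Barriers in Singular Stochastic Control of Reflected Jump-Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the discounted singular control of a one-dimensional jump-diffusion with a state-dependent marginal reward and costly reflection at zero. For nondegenerate diffusions, Ferrari showed that a barrier is optimal when a net reward rate is unimodal. We extend this theorem to locally Lipschitz equations with order-preserving jumps, under integrability and growth conditions. The volatility may vanish, and the jumps may be two-sided, state-dependent and of infinite variation. Upward jumps need no further condition. For downward jumps we require that their tails be convex relative to the net reward rate, or else that the data satisfy a concavity condition. For positive volatility we prove two converses. We characterize when a barrier is optimal for all reflection costs above a given one. With a running reward allowed, we also determine exactly for which jump mechanisms unimodality alone is sufficient.
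\end{abstract}

\maketitle

{\textbf{MSC2020 subject classification}}: 93E20, 60J76, 60H10, 91G05, 91B76.

\section{Introduction}

A company that pays dividends and must be recapitalized, and a population that is harvested and must be restocked, are both described by a process that is pushed down for a reward and held above zero at a cost. In either case some of the main risks, such as claims or catastrophes, arrive as jumps. In this paper the state follows
\[
dX^D_t=\mu(X^D_t)dt+\sigma(X^D_t)dB_t+\int\gamma(X^D_{t-},z)\widetilde N(dt,dz)+dL^D_t-dD_t ,
\]
where $L^D$ reflects $X^D$ at zero. The nondecreasing control $D$ is chosen to maximize
\[
\E_x\bigg[\int_0^\infty e^{-rt}h(X^D_t)dt+\int_0^\infty e^{-rt}\eta(X^D_t)\circ dD_t-\kappa\int_0^\infty e^{-rt}dL^D_t\bigg],\qquad \kappa\ge\eta(0).
\]
Let $\cL$ be the generator, let $G(x)=\int_0^x\eta$ for $x\geq0$, and call $f=h+(\cL-r)G$ the \emph{net reward rate}.

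Ferrari \cite{Ferrari} treated $\gamma=0$, $h=0$, $\sigma>0$ and $r>\mu'$, with smooth data. His three cases are (A) $f'<0$, (B) $f'$ changes sign once, from positive to negative, and (C) $f'\ge0$. In each of them $f$ is unimodal, and the problem is solved by a barrier at a level in $[0,\infty]$. Level $\infty$ means no control, and level $0$ is a limit of small barriers.

We assume that the coefficients are locally Lipschitz, that $x+\gamma(x,z)$ is nondecreasing in $x$, and that the integrability and growth conditions of Section \ref{sec:problem} hold. We do not assume $r>\mu'$, and $\sigma$ may vanish. Our main result, Theorem \ref{thm:main}, is that a barrier is optimal in each of the following two cases.
\begin{itemize}
\item[\textbf{(S)}] $f$ is unimodal, and beyond its peak the rate of jumping from $x$ to below any fixed level is a convex function of $-f(x)$.
\item[\textbf{(K)}] $f$ and $\mu$ are concave, $\gamma$ is affine in $x$, and $f'(0+)\le(\kappa-\eta(0))(r-\mu'(0+))$.
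\end{itemize}
The second requirement in (S) is void without downward jumps, so (S) contains Cases (A), (B) and (C). Case (K) allows any volatility function and any L\'evy noise with finite mean. In both cases the optimal level $b^*$ maximizes an index $\Gamma(b)$, and the value is
\[
V(x)=G(x)+r^{-1}\E_x\big[\Gamma(M\wedge b^*)\big],\qquad x>0,
\]
where $M$ is the maximum of the uncontrolled process up to an exponential time.

Theorem \ref{thm:main} follows from a criterion in terms of $\Gamma$ that needs no shape assumption on the data (Theorem \ref{thm:criterion}). For $\sigma>0$ we prove that this criterion is also necessary, if barriers are to be optimal for all larger reflection costs (Theorem \ref{thm:converse}). Again for $\sigma>0$, and with running rewards allowed, unimodality of $f$ alone suffices for all rewards \emph{if and only if} the rate of jumping from $x$ to below a fixed lower level does not depend on $x$ (Theorem \ref{thm:sharp}). We do not describe the optimal control when no barrier is optimal.

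The method of \cite{Ferrari} rests on the fundamental solutions of an ordinary differential equation, which are not available here. We first prove that $\Gamma$ is unimodal when $\sigma>0$, using a Fredholm equation. Unimodality survives limits, so it holds in general. The verification argument then needs no smoothness of the value function.

For diffusions, single-peak conditions go back at least to Alvarez \cite{Alvarez}. Jonsson \cite{Jonsson} shows how barriers can fail without them. Saarinen \cite{Saarinen} gives necessary and sufficient conditions for constant $\eta$, without reflection. With jumps, most results concern L\'evy processes. Noba \cite{Noba} (see also \cite{MNPY}) treats capital injections with constant $\eta$ and two-sided jumps, and Noba and Yamazaki \cite{NY} treat convex running costs. State-dependent marginal rewards appear in \cite{JMP} for spectrally negative processes, and in Mordecki, Muler and Oli\'u \cite{MMO} for general L\'evy processes without reflection, under a monotonicity assumption on a Wiener--Hopf transform of the data. These works rely on spatial homogeneity. Alvarez and Rakkolainen \cite{AR} allow state-dependent coefficients, with downward jumps only and constant $\eta$. We know of no earlier barrier theorem for a state-dependent reward and state-dependent two-sided jumps.

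Several of our tools have precedents. Representations by expected suprema are used in \cite{CST} for optimal stopping, and in \cite{AM} for singular control of diffusions. Proposition \ref{prop:repr} is a relative of the factorization identities in \cite{FLB}. Condition (b) of Theorem \ref{thm:criterion} is the analogue of Loeffen's condition on the scale function \cite{Loeffen}. The argument for Case (K) is in the spirit of convexity preservation for jump-diffusions \cite{ET}.

Section \ref{sec:problem} sets up the problem, and Section \ref{sec:solving} contains the theorems and their proofs. Section \ref{sec:CS} applies them to two mean-reverting models. Two auxiliary lemmas are proved in the appendix.

\section{Problem formulation}\label{sec:problem}

\subsection{The Probabilistic Setting}

We work on a space $(\Omega,\mathcal F,\mathbb F,\P)$ satisfying the usual hypotheses. It carries an $\mathbb F$-Brownian motion $B$ and an $\mathbb F$-Poisson random measure $N$ on $(0,\infty)\times U$ with $\sigma$-finite intensity $dt\,\nu(dz)$. The compensated measure is $\widetilde N$. We fix $r>0$ and an exponential time $\zeta$ of rate $r$, independent of $\mathcal F_\infty$.

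Let $\mathcal S$ be the set of adapted, nondecreasing, right-continuous processes that vanish at time $0-$. For $D\in\mathcal S$ and $x\ge0$ we consider
\begin{equation}\label{state}
X^D_t=x+\int_0^t\mu(X^D_s)ds+\int_0^t\sigma(X^D_s)dB_s+\int_0^t\!\!\int_U\gamma(X^D_{s-},z)\widetilde N(ds,dz)+L^D_t-D_t,
\end{equation}
where $X^D\ge0$, $L^D\in\mathcal S$ and $\int X^D_t\,dL^D_t=0$. Put $\rho(u)=u^2\wedge|u|$.

\begin{assumption}\label{ass:coef}
\begin{itemize}
\item[(i)] The functions $\mu:\R_+\to\R$ and $\sigma:\R_+\to[0,\infty)$ are locally Lipschitz. The function $\gamma$ is measurable, $\int\rho(\gamma(0,z))\nu(dz)<\infty$, and $x\mapsto\gamma(x,\cdot)-\gamma(0,\cdot)$ is locally Lipschitz from $\R_+$ to $L^2(\nu)$.
\item[(ii)] For every $z$, the map $x\mapsto x+\gamma(x,z)$ is nondecreasing.
\item[(iii)] The solution $(X,L)$ of \eqref{state} with $D\equiv0$ does not explode.
\end{itemize}
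\end{assumption}

We write
\[
T_c=\inf\{t\ge0:X_t>c\},\qquad M=\sup_{t\le\zeta}X_t,
\]
so that $\P_x(M>c)=\E_x[e^{-rT_c}]$. For $b\in(0,\infty)$, the \emph{barrier control} $D^b$ is defined by requiring that the solution $(X^b,L^b)$ of \eqref{state} stay in $[0,b]$ and that $\int(b-X^b_t)dD^b_t=0$. We set $D^\infty\equiv0$. Existence, comparison and stability of these processes are given in Lemma \ref{lem:sde}. Note that $M\wedge b=\sup_{t\le\zeta}X^b_t$.

The generator is $\cL u=\frac12\sigma^2u''+\mu u'+\cI u$, where
\[
\cI u(x)=\int_U\big[u(x+\gamma(x,z))-u(x)-\gamma(x,z)u'(x)\big]\nu(dz),\qquad x\ge0,
\]
for functions $u$ on $\R$. Downward jumps are described by
\[
\Lambda(x,y)=\nu\{z:x+\gamma(x,z)\le y\},\qquad x\geq0,\ y<x.
\]
This is finite and right-continuous in $y$. By Assumption \ref{ass:coef}-(ii) it is nonincreasing in $x$. If $u$ is Lipschitz and constant on $[b,\infty)$, Fubini's theorem gives
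\begin{equation}\label{tail}
\cI u(x)=-\int_{-\infty}^b u'(y)\Lambda(x,y)dy,\qquad x>b.
\end{equation}

\subsection{The Singular Control Problem}

Let $h\in C(\R_+)$ and $\eta\in C^1(\R_+)$. As in \cite{Ferrari}, a lump is rewarded along the states that it crosses:
\[
\eta(X^D_t)\circ dD_t=\eta(X^D_t)dD^c_t+\int_0^{\Delta D_t}\eta(X^D_t+u)du .
\]
All time integrals include $t=0$. A control $D\in\mathcal S$ is \emph{admissible} if $\Delta D\,\Delta L^D\equiv0$, so that lumps do not cross zero, and
\[
\E_x\bigg[\int_0^\infty e^{-rt}\big(|h(X^D_t)|dt+|\eta(X^D_t)|\circ dD_t+dL^D_t\big)\bigg]<\infty .
\]
The value $V(x)$ is the supremum over admissible controls of
\[
\cJ_x(D)=\E_x\bigg[\int_0^\infty e^{-rt}\big(h(X^D_t)dt+\eta(X^D_t)\circ dD_t-\kappa\,dL^D_t\big)\bigg].
\]
For $x\geq0$ put $G(x)=\int_0^x\eta$, $\bar G(x)=\int_0^x|\eta|$ and $\bar h(x)=\max_{[0,x]}|h|$. We extend $G$ and $\bar G$ affinely to $C^1$ functions on $\R$.

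\begin{assumption}\label{ass:costs}
We have $k:=\kappa-\eta(0)\ge0$, and for every $x\ge0$
\begin{gather*}
\int_{\{\gamma(x,z)>1\}}\bar G(x+\gamma(x,z))\nu(dz)<\infty,\qquad
\E_x\int_0^\infty e^{-rt}\bar h(X_t)dt<\infty,\\
\lim_{n\to\infty}\E_x\big[e^{-rT_n}\bar G(X_{T_n})\big]=0 .
\end{gather*}
\end{assumption}

The last condition holds, for instance, if $\E_x[\bar G(M)]<\infty$. Assumptions \ref{ass:coef} and \ref{ass:costs} are in force from now on. The net reward rate is
\[
f=h+(\cL-r)G .
\]
It is continuous. Indeed, for $x\in[0,n]$ the integrand of $\cI G(x)$ is bounded by
\[
C\rho(\gamma(x,z))+\bar G(n+\gamma(n,z))\mathbf 1_{\{\gamma(n,z)>1\}} .
\]
Moreover, if $x_j\to x$, then along a subsequence $\gamma(x_j,\cdot)\to\gamma(x,\cdot)$ a.e., and the functions $\rho(\gamma(x_j,\cdot))$ have a common integrable bound.

Let $u\in C^1(\R)$ be affine on $(-\infty,0]$, with $u'$ locally Lipschitz and $|u|\le C(1+\bar G)$ on $\R_+$. If $\Delta D\,\Delta L^D\equiv0$, the It\^o--Meyer formula \cite[Theorem IV.71]{Protter} gives
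\begin{equation}\label{ito}
e^{-rt}u(X^D_t)=u(x)+\int_0^te^{-rs}\big[(\cL-r)u(X^D_s)ds+u'(0)dL^D_s-u'(X^D_s)\circ dD_s\big]+m_t .
\end{equation}
The local martingale $m$ is a martingale when stopped at $T_n$, because $X^D\le X$. It needs no stopping if $D=D^b$ with $b<\infty$.

\section{Solving the Problem}\label{sec:solving}

We call a function on $(0,\infty)$ \emph{unimodal with mode} $a\in[0,\infty]$ if it is nondecreasing on $(0,a)$ and nonincreasing on $(a,\infty)$. Our two cases are the following.

\begin{itemize}
\item[\textbf{(S)}] $f$ is unimodal with a mode $\bar x\in[0,\infty]$, and for all $y\in\R$ and $\max(\bar x,y)<x_1<x_2<x_3$,
\begin{equation}\label{relconv}
\begin{split}
&\big[\Lambda(x_2,y)-\Lambda(x_3,y)\big]\big[f(x_1)-f(x_2)\big]\\
&\qquad\le\big[\Lambda(x_1,y)-\Lambda(x_2,y)\big]\big[f(x_2)-f(x_3)\big].
\end{split}
\end{equation}
\item[\textbf{(K)}] $f$ and $\mu$ are concave, $\gamma(\cdot,z)$ is affine for every $z$, and $f'(0+)\le k(r-\mu'(0+))$.
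\end{itemize}

\begin{remark}\label{rem:examples}
For unimodal $f$, inequality \eqref{relconv} holds in each of these situations:
\begin{itemize}
\item[(i)] there are no downward jumps;
\item[(ii)] $f$ is concave on $(\bar x,\infty)$ and each $\Lambda(\cdot,y)$ is convex;
\item[(iii)] $\Lambda(x,y)=\lambda e^{-\beta(x-y)}$, $f\in C^1$, and $e^{\beta x}f'(x)$ is nonincreasing on $(\bar x,\infty)$.
\end{itemize}
\end{remark}

\subsection{The Value of a Barrier}

For $b\in(0,\infty]$ put $V_b(x)=\cJ_x(D^b)$ and $W_b=V_b-G$.

\begin{lemma}\label{lem:barrier}
For $b\in(0,\infty]$ the control $D^b$ is admissible and $W_b$ is continuous. For $b<\infty$,
\begin{equation}\label{W}
W_b(x)=\E_x\bigg[\int_0^\infty e^{-rt}\big(f(X^b_t)dt-k\,dL^b_t\big)\bigg].
\end{equation}
The right-hand side is jointly continuous in $(x,b,k)$. It is also continuous, locally uniformly in $(x,b)$, under locally uniformly small perturbations of $f$, of $\sigma$, and of $\gamma$ in $L^2(\nu)$.
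\end{lemma}

\begin{proof}
Take $0<a<b$ and a nondecreasing $\chi\in C^2(\R)$ with $\chi(x)=x$ for $x\le0$ and $\chi$ constant on $[a,\infty)$. The function $(\cL-r)\chi$ is continuous, and it is bounded on $\R_+$ by \eqref{tail}. Hence \eqref{ito} gives
\[
\E_x\int_0^\infty e^{-rt}dL^b_t=-\chi(x)-\E_x\int_0^\infty e^{-rt}(\cL-r)\chi(X^b_t)dt<\infty .
\]
For $b<\infty$, formula \eqref{ito} with $u=\bar G$ now gives admissibility, and with $u=G$ it gives \eqref{W}. For $b=\infty$, admissibility follows from Assumption \ref{ass:costs}. The continuity claims follow from the last display, Lemma \ref{lem:sde} and dominated convergence. For $b=\infty$ one dominates $h(X_t)$ by $\bar h$ evaluated along a solution started higher.
\end{proof}

We extend $W_b$ by $W_b(x)=W_b(0)+kx$ for $x<0$. It is constant on $[b,\infty)$. For $b<\infty$, let $\pi_b$ be the law of $X^b_\zeta$ under $\P_b$, and define
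\begin{equation}\label{Gamma}
\ell(b)=r\,\E_b\int_0^\infty e^{-rt}dL^b_t,\qquad \Gamma(b)=rW_b(b)=\pi_b(f)-k\ell(b).
\end{equation}
By Lemma \ref{lem:sde}, $\pi_b$ is stochastically nondecreasing in $b$, and the law of $M$ under $\P_x$ is stochastically nondecreasing in $x$. By right-continuity of paths, $b$ is in the support of $\pi_b$, and $x$ is in the support of $M$ under $\P_x$. For $x\le c<b\le\infty$, the controls $D^b$ and $D^c$ are idle before $T_c$. The strong Markov property therefore gives
\begin{equation}\label{markov}
W_b(x)-W_c(x)=\E_x\big[e^{-rT_c}\big(W_b(X_{T_c})-W_c(c)\big)\big].
\end{equation}

The next three propositions involve only finite barriers. They hold for any continuous $f$ and any $k\ge0$, with $W_b$ defined by \eqref{W}, and they do not use Assumption \ref{ass:coef}-(iii). We may therefore perturb $\sigma$ or $\gamma$ while keeping $f$ fixed.

\begin{proposition}\label{prop:H}
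Let $\sigma>0$ on $\R_+$ and $b\in(0,\infty)$. Then $W_b\in C^1(\R)\cap C^2([0,b])$. The function
\[
H_b=f+\mu W_b'+\cI W_b-rW_b\qquad\text{on }\R_+
\]
has the following properties.
\begin{itemize}
\item[(i)] $W_b''=-2H_b/\sigma^2$ on $[0,b]$, and $(b,x)\mapsto H_b(x)$ is continuous.
\item[(ii)] $\Gamma(c)-\Gamma(b)=\int_{(b,c]}H_b\,d\pi_c$ for $c>b$. In particular, $\Gamma$ is strictly increasing near $b$ if $H_b(b)>0$, and strictly decreasing near $b$ if $H_b(b)<0$.
\item[(iii)] If $k>0$, then $H_b>0$ on $[0,b]$ for all small $b$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1.} Fix $n\ge b$. For $(H,\alpha)\in C([0,n])\times\R$ define
\[
w(x)=\frac{\alpha}{r}-\int_0^b(y-x)^+\frac{2H(y)}{\sigma^2(y)}dy,\qquad x\in\R .
\]
By Taylor's formula, $\mu w'+\cI w-rw=-\alpha+\int_0^bQ(\cdot,y)H(y)dy$, where
\[
Q(x,y)=\frac{2}{\sigma^2(y)}\bigg[\mu(x)\mathbf 1_{\{y>x\}}+r(y-x)^+-\int_Uq(x,\gamma(x,z),y)\nu(dz)\bigg].
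\]
Here $q(x,u,y)=|x+u-y|$ if $y$ lies between $x$ and $x+u$, and $q=0$ otherwise. The map $(x,u)\mapsto q(x,u,\cdot)\in L^1(0,n)$ is continuous, with norm at most $(1+n)\rho(u)$. By the dominated convergence argument used for $f$, the map $x\mapsto Q(x,\cdot)$ is continuous from $[0,n]$ to $L^1(0,n)$. Its range is thus compact and uniformly integrable. So $H\mapsto\int_0^bQ(\cdot,y)H(y)dy$ is a compact operator on $C([0,n])$, and it is norm-continuous in $b$.

Consider the system
\begin{equation}\label{fredholm}
H+\alpha-\int_0^bQ(\cdot,y)H(y)dy=f\ \text{ on }[0,n],\qquad\int_0^b\frac{2H(y)}{\sigma^2(y)}dy=k .
\end{equation}
For any solution, $(\cL-r)w=-f$ on $(0,b)$, $w'(0)=k$, and $w'=0$ on $[b,\infty)$. Since $\sigma>0$, the process $X^b$ spends no time at any single point. So \eqref{ito} gives $w=W_b$, and hence $\alpha=\Gamma(b)$ and $H=H_b$. In particular, the homogeneous system has only the zero solution. By the Fredholm alternative, \eqref{fredholm} has a unique solution, and this solution is continuous in $b$. This proves the regularity of $W_b$ and (i).

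\smallskip
\emph{Step 2.} We have $(\cL-r)W_b=-f+H_b\mathbf 1_{(b,\infty)}$ on $(0,\infty)\setminus\{b\}$. Applying \eqref{ito} to $W_b(X^c)$ under $\P_c$ gives the identity in (ii). The rest of (ii) follows from (i) and $\pi_c((b,c])>0$.

\smallskip
\emph{Step 3.} Take $n=1$ and let $b\downarrow0$. The second equation in \eqref{fredholm} forces $\|H\|_\infty\to\infty$. The first then gives $\|H+\alpha\|_\infty=o(\|H\|_\infty)$. So $H$ eventually has no zero, and it is positive by the second equation.
\end{proof}

\begin{proposition}\label{prop:repr}
For $x>0$ and $b\in(0,\infty)$, whether or not $\sigma$ vanishes,
\begin{equation}\label{repr}
rW_b(x)=\E_x\big[\Gamma(M\wedge b)\big].
\end{equation}
In particular, if $\Gamma$ is nondecreasing on $(0,b)$, then $W_b$ is nondecreasing on $\R$.
\end{proposition}

\begin{proof}
The case $x\ge b$ is the definition of $\Gamma$. Let $x<b$, and assume first that $\sigma>0$. For $x\le a<c\le b$ and $y\ge a$, Proposition \ref{prop:H}-(i) and $W_c'(c)=0$ give $|W_c(y)-W_c(c)|\le C(c-a)^2$. The constant does not depend on $a$ or $c$. By \eqref{markov},
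\[
rW_c(x)-rW_a(x)=\P_x(M>a)\big(\Gamma(c)-\Gamma(a)\big)+O\big((c-a)^2\big).
\]
Sum this over a partition of $[x,b]$ and use $rW_x(x)=\Gamma(x)$. We obtain $rW_b(x)=\E_x[\Gamma(M')]+O(\text{mesh})$, where $M'$ is the least partition point not smaller than $M\wedge b$. Since $\Gamma$ is continuous, \eqref{repr} follows.

In general, apply this to $\sigma+\varepsilon$ and let $\varepsilon\downarrow0$. By Lemmas \ref{lem:barrier} and \ref{lem:sde}, $W_b(x)$ converges, $\Gamma$ converges uniformly on $[x,b]$, and $M\wedge b$ converges in probability. The last claim follows from the monotonicity of $M\wedge b$ in $x$ and the continuity of $W_b$.
\end{proof}

Combining \eqref{markov} and \eqref{repr}, we get for $0<x\le c<b\le\infty$
\begin{equation}\label{split}
rW_b(x)=\E_x\big[\Gamma(M);M\le c\big]+r\,\E_x\big[e^{-rT_c}W_b(X_{T_c})\big].
\end{equation}
For $b=\infty$ the last term vanishes as $c\to\infty$ through the integers, by admissibility of $D^\infty$ and Assumption \ref{ass:costs}. Hence, if $\Gamma$ is nondecreasing, \eqref{repr} also holds for $b=\infty$, and $W_\infty$ is nondecreasing.

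\subsection{Cases (S) and (K)}

Define
\[
b^*=\sup\{b\ge0:\ \Gamma\text{ is nondecreasing on }(0,b)\}.
\]

\begin{proposition}\label{prop:unimodal}
In Cases (S) and (K), $\Gamma$ is unimodal with mode $b^*$. In Case (S), $b^*\ge\bar x$.
\end{proposition}

\begin{proof}
\emph{Step 1: reductions.} If $\Gamma$ is unimodal, then $b^*$ is its largest mode. A pointwise limit of unimodal functions is unimodal, and any limit point of the modes is a mode. By Lemma \ref{lem:barrier} we may thus assume $\sigma>0$, and in Case (S) also $k>0$.

In Case (K) with $k=0$, the function $f$ is nonincreasing, and so is $\Gamma(b)=\pi_b(f)$. So we may assume $k>0$ in Case (K) as well. There we may also replace $f$ by $f-\varepsilon x^2$ and $\gamma$ by $\gamma\mathbf 1_{U_j}$, where $U_j\uparrow U$, $\nu(U_j)<\infty$ and $U_j\supset\{|\gamma(0,\cdot)|>1\}$. Hence in Case (K) we assume that $f$ is strictly concave and $\nu$ is finite.

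We will use the following observation. If $H_b(b)=0$, then by Proposition \ref{prop:H}-(ii)
\begin{equation}\label{inherit}
\Gamma(c)=\Gamma(b)+\pi_c\big(H_b(\cdot\vee b)\big),\qquad c\ge b.
\end{equation}
Since $\pi_c$ is stochastically nondecreasing and carried by $[0,c]$, monotonicity of $H_b$ on an interval $[b,c]$ passes to $\Gamma$ on that interval.

\smallskip
\emph{Step 2: Case (S).} By Proposition \ref{prop:H}-(ii),(iii) we have $b^*>0$. Suppose that $b=b^*$ is finite, and write $H=H_b$. By Proposition \ref{prop:repr}, $W_b'\ge0=W_b'(b)$. So $W_b''(b-)\le0$, that is, $H(b)\ge0$. If $H(b)>0$, then $\Gamma$ would increase across $b$. Thus $H(b)=0$. By \eqref{inherit} and the definition of $b^*$,
\begin{equation}\label{notincr}
H\text{ is not nondecreasing on any interval }[b,b+\delta],\quad\delta>0.
\end{equation}
By \eqref{tail},
\begin{equation}\label{HR}
H(x)=f(x)-\Gamma(b)-R(x),\qquad R(x)=\int_{-\infty}^bW_b'(y)\Lambda(x,y)dy,\qquad x>b,
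\end{equation}
and $R$ is nonincreasing. So \eqref{notincr} gives $b\ge\bar x$.

We claim that $H(x_2)\ge\min(H(x_1),H(x_3))$ for $b<x_1<x_2<x_3$. Otherwise
\[
f(x_1)-f(x_2)>R(x_1)-R(x_2)\ge0,\qquad R(x_2)-R(x_3)>f(x_2)-f(x_3)\ge0 .
\]
The product of these inequalities contradicts \eqref{relconv} integrated against $W_b'(y)dy$. This proves the claim.

If $H(x_2)<H(x_3)$ for some $b<x_2<x_3$, the claim makes $H$ nondecreasing on $[b,x_2]$, against \eqref{notincr}. So $H$ is nonincreasing on $[b,\infty)$, and by \eqref{inherit} so is $\Gamma$.

\smallskip
\emph{Step 3: Case (K).} Let $b=\inf\{a>0:\min_{[0,a]}H_a\le0\}$. By Proposition \ref{prop:H}, $b>0$ and $\Gamma$ increases on $(0,b)$. Suppose $b<\infty$. Then $H=H_b$ is nonnegative on $[0,b]$ and vanishes at some $x_0\in[0,b]$. Thus $W_b$ is concave and nondecreasing on $\R$. Let $p$ be its tangent line at $x_0$, and let $u=W_b-p$. Then
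\[
H=\Phi+\Big(\mu-\int\gamma\,d\nu\Big)u'-(r+\nu(U))u,
\]
where
\[
\Phi(x)=f(x)+p'\mu(x)-rp(x)+\int_Uu(x+\gamma(x,z))\nu(dz).
\]
The function $\Phi$ is strictly concave, and $\Phi(x_0)=0$.

Let $I\subset(0,b)$ be a nonempty open interval with endpoint $x_0$. We claim that $\Phi$ cannot be negative throughout $I$. If it were, then $\frac12\sigma^2|u''|=H\le C(|u|+|u'|)$ on $I$. Since $u(x_0)=u'(x_0)=0$, Gronwall's lemma would give $u=0$ on $I$. Then $0\le H=\Phi<0$ on $I$, which is absurd.

A strictly concave function is negative on one side of any of its zeros, so $x_0\notin(0,b)$. Suppose $x_0=0$. Then $p'=k$ and $u$ is nonincreasing, so the integral in $\Phi$ is nonincreasing. The remaining part $f+k\mu-rp$ is strictly concave, with nonpositive right derivative at $0$ by (K). Hence $\Phi<0$ on $(0,b)$, which has been excluded.

So $x_0=b$, and $\Phi\ge0$ at some point of $(0,b)$. By concavity, $\Phi$ decreases on $[b,\infty)$. There $u=0$ and $H=\Phi$. Now \eqref{inherit} shows that $\Gamma$ is nonincreasing on $[b,\infty)$.
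\end{proof}

Taking $f=0$, $k=1$ and $\bar x=\infty$ in Case (S), we see that $\ell$ is always nonincreasing. We can therefore define, with the convention $0\cdot\infty=0$,
\[
\Gamma(0)=\Gamma(0+)=f(0)-k\ell(0+)\in[-\infty,\infty),\qquad W_0\equiv\Gamma(0)/r,\qquad V_0=G+W_0 .
\]
By \eqref{repr}, $V_b\to V_0$ as $b\downarrow0$, and the convergence is uniform if $\Gamma(0)$ is finite. We say that the \emph{level} $b\in[0,\infty]$ is \emph{optimal} if $V=V_b$ on $\R_+$.

\subsection{The Optimal Solution}

For $w\in C(\R_+)$ and $D\in\mathcal S$ put
\[
S^{w,D}_t=e^{-rt}w(X^D_t)+\int_0^te^{-rs}\big(f(X^D_s)ds-k\,dL^D_s\big).
\]
We write $S^w$ for this process when $D\equiv0$. We call $w$ a \emph{supersolution} if $S^w_{\cdot\wedge T_n}$ is a supermartingale for every initial state and every integer $n$.

\begin{lemma}\label{lem:verify}
If $w$ is a nondecreasing supersolution, then $V\le G+w$.
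\end{lemma}

\begin{proof}
Let $D$ be admissible, $n>x$ and $\tau=t\wedge T_n$. The process $D^{(\varepsilon)}=\varepsilon\lfloor D/\varepsilon\rfloor$ belongs to $\mathcal S$ and is piecewise constant. Let $\tau_0=0$, and let $\tau_1<\tau_2<\dots$ be its positive jump times.

Let $Y$ be the solution of \eqref{state} for the control $D^{(\varepsilon)}$ stopped at $\tau_j$. After $\tau_j$ it is an uncontrolled process, and $Y\le X\le n$ before $T_n$. By the strong Markov property and optional sampling, the expectation of the process $S$ built on $Y$ does not increase from $\tau_j\wedge\tau$ to $\tau_{j+1}\wedge\tau$. The process $Y$ agrees with $X^{D^{(\varepsilon)}}$ before $\tau_{j+1}$. The lump at $\tau_{j+1}$ can only lower the state and raise the reflection term. As $w$ is nondecreasing and $k\ge0$, induction gives
\[
\E_x\big[S^{w,D^{(\varepsilon)}}_{\tau_j\wedge\tau}\big]\le w(x)\qquad\text{for all }j.
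\]
Use $w\ge w(0)$, and let $j\to\infty$ and then $\varepsilon\downarrow0$. Since $|D^{(\varepsilon)}-D|\le\varepsilon$, Lemma \ref{lem:sde}-(iii) yields
\[
\E_x\int_0^\tau e^{-rs}\big(f(X^D_s)ds-k\,dL^D_s\big)\le w(x)+|w(0)|\,\E_x[e^{-r\tau}].
\]
By \eqref{ito} with $u=G$, and since $|G(X^D)|\le\bar G(X)$, the expected payoff of $D$ on $[0,\tau]$ is at most
\[
G(x)+w(x)+\E_x\big[e^{-r\tau}\big(|w(0)|+\bar G(X_\tau)\big)\big].
\]
Let $t\to\infty$ and then $n\to\infty$. The last term vanishes by Assumption \ref{ass:costs}, and the payoff converges to $\cJ_x(D)$ by admissibility.
\end{proof}

\begin{theorem}\label{thm:criterion}
A level $b\in[0,\infty]$ is optimal if
\begin{itemize}
\item[(a)] $W_b$ is nondecreasing, and
\item[(b)] $\Gamma$ is nonincreasing on $(b,\infty)$.
\end{itemize}
In particular, if $\Gamma$ is unimodal, then each of its modes is optimal.
\end{theorem}

\begin{proof}
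Clearly $V\ge V_b$. By Lemma \ref{lem:verify}, it is enough to show that (b) makes $W_b$ a supersolution.

Let $0<b<\infty$. It suffices to consider $n>b$. By \eqref{W} and the Markov property, $S^{W_n,D^n}$ is a martingale. It agrees with $S^{W_n}$ on $[0,T_n]$, because $W_n$ is constant on $[n,\infty)$. By \eqref{repr}, and by continuity at $x=0$,
\[
v(x):=r\big(W_b(x)-W_n(x)\big)=\E_x[g(M)],\qquad g(y)=\Gamma(b)-\Gamma\big((y\vee b)\wedge n\big).
\]
By (b), $g$ is nonnegative, bounded and nondecreasing. Therefore
\[
v(x)\ge\E_x\Big[g\Big(\sup_{t\le s\le\zeta}X_s\Big);\ \zeta>t\Big]=e^{-rt}\E_x[v(X_t)].
\]
So $e^{-rt}v(X_t)$ is a supermartingale, and $W_b=W_n+v/r$ satisfies the required inequality up to $T_n$.

If $b=0$, then (b) makes $\Gamma(0)$ finite. Every $W_a$ with $0<a<\infty$ is then a supersolution, and so is the uniform limit $W_0$.

If $b=\infty$, the process $e^{-rt}V_\infty(X_t)+\int_0^te^{-rs}(h(X_s)ds-\kappa\,dL_s)$ is a martingale. Subtracting \eqref{ito} with $u=G$ shows that $S^{W_\infty}_{\cdot\wedge T_n}$ is a martingale.

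The last claim follows from Proposition \ref{prop:repr} and the comment after \eqref{split}.
\end{proof}

To discuss level $0$, we use the L\'evy process with coefficients frozen at the origin,
\[
Z_t=\mu(0)t+\sigma(0)B_t+\int_0^t\!\!\int_U\gamma(0,z)\widetilde N(ds,dz).
\]
We denote its positive and negative variation processes by $Z^\uparrow$ and $Z^\downarrow$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:coef} and \ref{ass:costs} hold, and suppose that Case (S) or Case (K) holds. Then the level $b^*$ is optimal, and
\[
V(x)=G(x)+\frac1r\,\E_x\big[\Gamma(M\wedge b^*)\big],\qquad x>0 .
\]
Moreover:
\begin{itemize}
\item[(i)] If $b^*>0$, then $D^{b^*}$ is an optimal control. This is so in Case (S) with $\bar x>0$, and whenever $\kappa>\eta(0)$ and $Z$ has unbounded variation.
\item[(ii)] If $b^*=0$, then $\cJ_x(D^b)\to V(x)$ as $b\downarrow0$. If in addition $Z$ has bounded variation, then $D=x+Z^\uparrow$ is optimal.
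\item[(iii)] If $f(x)\to-\infty$ as $x\to\infty$, then $b^*<\infty$.
\item[(iv)] If $\sigma>0$ and $0<b^*<\infty$, then $V\in C^2(\R_+)$, $V'(0)=\kappa$ and $H_{b^*}(b^*)=0$.
\end{itemize}
In particular, an optimal control exists whenever $\kappa>\eta(0)$.
\end{theorem}

\begin{proof}
The main assertion follows from Proposition \ref{prop:unimodal}, Theorem \ref{thm:criterion} and \eqref{repr}.

(i) In Case (S) we have $b^*\ge\bar x$. If $k>0$ and $Z$ has unbounded variation, then $\Gamma(0)=-\infty$ by Lemma \ref{lem:ell}-(i). So $0$ is not a mode.

(ii) We have seen that $V_b\to V_0$. In the bounded variation case, $D=x+Z^\uparrow$ is admissible and gives $X^D\equiv0$ and $L^D=Z^\downarrow$. By \eqref{ito} and Lemma \ref{lem:ell}-(i),
\[
\cJ_x(D)=G(x)+\frac{f(0)}r-k\,\E\int_0^\infty e^{-rt}dZ^\downarrow_t\ge V_0(x).
\]

(iii) For $0<b<b^*$ we have $W_b\le W_b(b)$. The martingale property of $S^{W_b,D^b}$ then gives
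\[
(1-e^{-rt})W_b(b)\le\E_b\int_0^te^{-rs}f(X^b_s)ds .
\]
Dividing by $t$ and letting $t\downarrow0$ yields $\Gamma(b)\le f(b)$. Thus $f$ dominates a nondecreasing function on $(0,b^*)$, and so $b^*<\infty$.

(iv) Since $b^*$ maximizes $\Gamma$, Proposition \ref{prop:H}-(ii) gives $H_{b^*}(b^*)=0$. Hence $W_{b^*}''(b^*-)=0$, and $V=G+W_{b^*}$ is $C^2$. Also $V'(0)=\eta(0)+k=\kappa$.
\end{proof}

\begin{remark}
Take $\gamma=0$ and $h=0$, with the hypotheses of \cite{Ferrari}. Assumption \ref{ass:costs} holds by the proof of Lemma A.3 there, and
\[
f'=\tfrac12\sigma^2\eta''+(\mu+\sigma\sigma')\eta'-(r-\mu')\eta .
\]
So Cases (A), (B) and (C) fall under (S), with $\bar x=0$, $\bar x\in(0,\infty)$ and $\bar x=\infty$ respectively. In Case (A) with $\kappa=\eta(0)$, the index $\Gamma(b)=\pi_b(f)$ is nonincreasing, and we recover $V=G+f(0)/r$.

The optimal level can be infinite even in Case (A). Let $\mu=0$, $\sigma^2=2$, $r=\kappa=1$ and $\eta(x)=e^{-x}-e^{-2x}$. Then $f'=-3e^{-2x}$ and $V_\infty=-e^{-x}$. Since $V_\infty'>\eta$, Theorem \ref{thm:criterion} gives $V=V_\infty$, and no finite level is optimal. The finiteness asserted in Proposition 3.2 of the November 2017 version of \cite{Ferrari} thus needs a further hypothesis, such as the one in (iii).
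\end{remark}

\subsection{Necessity of the Conditions}

We now vary $\kappa$, or equivalently $k$. We write $\Gamma_k$ for the index, and $W^k$ for $V-G$.

\begin{theorem}\label{thm:converse}
Let $\sigma>0$ on $\R_+$ and $k_0\ge0$. The following are equivalent.
\begin{itemize}
\item[(i)] For every $k\ge k_0$, some level in $[0,\infty]$ is optimal.
\item[(ii)] For every $k\ge k_0$, some level in $[0,\infty]$ satisfies (a) and (b) of Theorem \ref{thm:criterion}.
\end{itemize}
In that case, for $k\ge k_0$, the optimal levels are exactly those that satisfy (a) and (b).
\end{theorem}

\begin{proof}
By Theorem \ref{thm:criterion}, it suffices to assume (i) and prove (a) and (b) for a level $b_0$ that is optimal for $k_0$. The same argument then applies to every $k\geq k_0$. An initial lump shows that $V(y)\ge G(y)-G(x)+V(x)$ for $x<y$. So each $W^k$ is nondecreasing, which gives (a).

For (b) we may assume $b_0<\infty$. We will prove that
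\begin{equation}\label{swept}
\text{every }c\in(b_0,\infty)\text{ maximizes }\Gamma_{k(c)}\text{ for some }k(c)\ge k_0 .
\end{equation}
This implies (b). Indeed, for $c'>c$ we then have
\[
\Gamma_{k_0}(c')-\Gamma_{k_0}(c)=\Gamma_{k(c)}(c')-\Gamma_{k(c)}(c)+(k(c)-k_0)\big(\ell(c')-\ell(c)\big)\le0 .
\]

\emph{Step 1.} A finite level that is optimal for $k$ maximizes $\Gamma_k$, as one sees by comparing barriers at a large initial state. Let $\mathcal K$ be the set of $k\ge k_0$ for which some level in $[0,c]$ is optimal. It contains $k_0$. For $b\le c$,
\[
\Gamma_k(b)-\Gamma_k(c+1)\le2\max_{[0,c+1]}|f|-k\big(\ell(c)-\ell(c+1)\big).
\]
Since $\ell$ is strictly decreasing by Lemma \ref{lem:ell}-(ii), $\mathcal K$ is bounded. Let $k=\sup\mathcal K$.

We claim that $k\in\mathcal K$. Otherwise take $k_j\in\mathcal K$ with $0<k_j\uparrow k$, and optimal levels $b_j\le c$. As $b_j$ maximizes $\Gamma_{k_j}$, the numbers $\ell(b_j)$ are bounded. Since $\ell(0+)=\infty$, a subsequence of $(b_j)$ converges to some $b\in(0,c]$. We have $W^k\le W^{k_j}$, and by Lemma \ref{lem:barrier} the right-hand side converges to the function $W_b$ for the cost $k$. So $b$ is optimal for $k$, a contradiction.

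\smallskip
\emph{Step 2.} Let $b\le c$ be optimal for $k$, and put $\Gamma^*=\Gamma_k(b)=\max\Gamma_k$. If $b=c$ we are done, so let $b<x<c$. Note that $rW^k\le\Gamma^*$, with equality on $[b,\infty)$.

Take $k_j\downarrow k$ with $k_j>k$. Then $W^{k_j}\uparrow W^k$, because the payoff of each admissible control converges. An optimal level for $k_j$ exists and exceeds $c$. So \eqref{split} gives
\[
rW^{k_j}(x)\le\E_x\big[\Gamma_k(M);M\le c\big]+\Gamma^*\,\P_x(M>c).
\]
In the limit, $\E_x[\Gamma^*-\Gamma_k(M);M\le c]\le0$. Since $x$ is in the support of $M$, it follows that $\Gamma_k(x)=\Gamma^*$. Letting $x\uparrow c$ proves \eqref{swept}.
\end{proof}

The next theorem shows that \eqref{relconv} can be dropped from (S) only for those dynamics for which it holds trivially.

\begin{theorem}\label{thm:sharp}
Fix $r$ and coefficients satisfying Assumption \ref{ass:coef}, with $\sigma>0$ on $\R_+$. The following are equivalent.
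\begin{itemize}
\item[(i)] For every $y\in\R$, the function $\Lambda(\cdot,y)$ is constant on $(y^+,\infty)$.
\item[(ii)] Some level is optimal whenever $(h,\eta,\kappa)$ satisfies Assumption \ref{ass:costs} and $f$ is unimodal.
\item[(iii)] Some level is optimal whenever $\eta=0$, $\kappa\ge0$, and $h$ is smooth and bounded with $h'<0$.
\end{itemize}
\end{theorem}

\begin{proof}
Under (i), both sides of \eqref{relconv} vanish, so Theorem \ref{thm:main} gives (ii). Clearly (ii) implies (iii). Assume (iii), and take $\eta=0$, so that $f=h$ and $k=\kappa$.

\smallskip
\emph{Step 1.} Suppose that $h$ is bounded and nonincreasing, and that some level is optimal for every $k\ge0$. Then $\Gamma_0$ is nonincreasing, so level $0$ is optimal for $k=0$. Hence \eqref{swept} holds for all $c>0$. For $c_1<c<c_2$, the monotonicity of $\ell$ gives $\Gamma_k(c)\ge\Gamma_k(c_1)$ if $k\ge k(c)$, and $\Gamma_k(c)\ge\Gamma_k(c_2)$ if $k\le k(c)$. Thus every $\Gamma_k$ is unimodal.

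Now let $h$ be any smooth, bounded, nonincreasing function. By (iii), the above applies to $h+\varepsilon e^{-x}$. Letting $\varepsilon\downarrow0$, every $\Gamma_k$ is unimodal for $h$ as well. By Theorem \ref{thm:criterion} some level is optimal for every $k$, so \eqref{swept} holds for $h$ and all $c>0$.

\smallskip
\emph{Step 2.} Let $y^+<x_1<x_2$, and choose $y^+<a<c<x_1$. Take a smooth nonincreasing $h$ with $h=1$ on $[0,a]$ and $h=0$ on $[c,\infty)$. Put $k=k(c)$. Since $\Gamma_0(c)<1=\Gamma_0(a)$, we have $k>0$. The function $\Gamma_k$ is nondecreasing on $(0,c]$. On $(0,a]$ it equals $1-k\ell$, so it is strictly increasing there. By \eqref{repr}, $W_c$ is nondecreasing on $\R$ and strictly increasing on $(-\infty,a]$.

As $c$ maximizes $\Gamma_k$, we have $H_c(c)=0$. Formula \eqref{HR}, with $b=c$ and $f=0$ on $[c,\infty)$, shows that $H_c$ is nondecreasing on $[c,\infty)$. So it is nonnegative there. For $c'>c$,
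\[
0\ge\Gamma_k(c')-\Gamma_k(c)=\int_{(c,c']}H_c\,d\pi_{c'},
\]
and $c'$ is in the support of $\pi_{c'}$. Hence $H_c=0$ on $[c,\infty)$, and therefore
\[
\int_{-\infty}^cW_c'(u)\big[\Lambda(x_1,u)-\Lambda(x_2,u)\big]du=0 .
\]
The bracket is nonnegative and right-continuous in $u$, and $W_c$ is strictly increasing near $y$. So the bracket vanishes at $u=y$, which is (i).
\end{proof}

Condition (i) holds if there are no downward jumps, or if each downward jump resets the state to an independent random position. It fails for additive L\'evy noise with any negative jumps.

\section{Two Case Studies with Mean-Reverting Dynamics}\label{sec:CS}

In this section $h=0$, $\eta\equiv\eta_o>0$ and $\kappa>\eta_o$. Then $f(x)=\eta_o(\mu(x)-rx)$.

\subsection{Dividends}

Let the jumps come from an additive L\'evy process with finite mean. Let $\sigma$ be bounded and let $\mu$ be bounded above, as for the Ornstein--Uhlenbeck drift $\mu(x)=\mu_o-\theta x$ with $\theta\geq0$. Doob's inequality gives $\E_x[M]<\infty$, so our standing assumptions hold. Also $f\to-\infty$. By Theorem \ref{thm:main}, a finite level is optimal in each of the following situations.
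\begin{itemize}
\item[(i)] The drift is concave with $\mu'(0+)\le r$, and the L\'evy measure is arbitrary. This is Case (K). Constant $\mu$ and $\sigma$ give the model of \cite{Noba} with minimal injections.
\item[(ii)] The function $\mu(x)-rx$ is unimodal, and there are only upward jumps.
\item[(iii)] The downward jumps are compound Poisson, with exponential sizes of parameter $\beta$, and the upward jumps are arbitrary. The drift is $C^2$, with $\mu'\le r$ and $\mu''\le\beta(r-\mu')$. An example is the convex drift $\mu(x)=\mu_o+\theta e^{-ax}$ with $\theta>0$ and $0<a\le\beta$.
\end{itemize}

\subsection{Harvesting}

Let $Y=X+y_o$ be a population that is restocked at the level $y_o>0$. It has growth rate $g(Y)$ and volatility proportional to $Y$. At rate $\lambda$, a catastrophe multiplies it by an independent uniform variable on $(0,1)$. Then
\[
\mu(x)=g(x+y_o)-\frac\lambda2(x+y_o),\qquad\Lambda(x,y)=\lambda\,\frac{(y+y_o)^+}{x+y_o},
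\]
and $\Lambda$ is convex in $x$.

With positive constants $a$, $y_1$ and $y_2$, let $g$ be the logistic rate $g(y)=ay(1-y/y_2)$. Alternatively, let it be the Allee rate $g(y)=ay(y/y_1-1)(1-y/y_2)$, with $g'(y_o)\ge r+\lambda/2$. In both cases $f$ is unimodal, concave beyond its mode, and tends to $-\infty$. For $u(x)=(x^+)^2$ the function $(\cL-r)u$ is bounded above. It\^o's formula then gives $\E_x[e^{-rT_n}]=O(n^{-2})$, so the standing assumptions hold. By Remark \ref{rem:examples}-(ii) and Theorem \ref{thm:main}, harvesting at a finite barrier is optimal.

\begin{proposition}
In all of these models, $b^*$ depends on $(\kappa,\eta_o)$ only through $\kappa/\eta_o$, and it is nondecreasing in this ratio.
\end{proposition}

\begin{proof}
By \eqref{Gamma},
\[
\frac{\Gamma(b)}{\eta_o}=\int(\mu(x)-rx)\,\pi_b(dx)-\Big(\frac{\kappa}{\eta_o}-1\Big)\ell(b).
\]
Raising the ratio adds a nondecreasing function of $b$. The claim follows from the definition of $b^*$.
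\end{proof}

\appendix
\section{}

\emph{Truncating at $n$} means evaluating $\mu$, $\sigma$ and $\gamma$ at $x\wedge n$. This preserves Assumption \ref{ass:coef}-(ii) and makes the Lipschitz bounds global.

\begin{lemma}\label{lem:sde}
\begin{itemize}
\item[(i)] For every $D\in\mathcal S$, equation \eqref{state} has a unique strong solution. The same holds for the barrier equation, and $X$ and $X^b$ are strong Markov processes.
\item[(ii)] Writing the initial state as a first superscript, for $x\le y$ we have $X^{x,D}\le X^{y}$, and $X^{x,b}\le X^{y,c}$ if $b\le c\le\infty$.
\item[(iii)] Truncate at $n$. Consider two solutions $X^1,X^2$, both with barriers in $(0,n]$ or both with given controls in $\mathcal S$. Suppose that their initial states, their barriers or controls, and their coefficients $\sigma$ and $\gamma$ differ uniformly by at most $\delta$, with $\gamma$ measured in $L^2(\nu)$. Then
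\[
\E\Big[\sup_{s\le t}|X^1_s-X^2_s|^2\Big]\le C_t\delta^2 .
\]
For given controls, the same bound holds for the reflection terms at zero.
\end{itemize}
\end{lemma}

\begin{proof}
Assume first that the coefficients are truncated. Reflection at zero maps a c\`adl\`ag path $\omega$ to $\phi(t)=\omega(t)+\sup_{s\le t}\omega(s)^-$. By \cite[Theorem 1.4]{KLRS}, reflection in $[0,b]$ maps it to
\[
\phi(t)-\sup_{s\le t}\Big[(\phi(s)-b)^+\wedge\inf_{s\le u\le t}\phi(u)\Big].
\]
Both maps are Lipschitz in the uniform norm, jointly in $(\omega,b)$. The integral of $\gamma(0,\cdot)$ is an additive term that cancels in differences. The remaining stochastic integrals are square integrable. Doob's inequality and Gronwall's lemma give (iii), and Picard iteration gives (i).

For (ii), let $\Delta^{12}=X^1-X^2$, where $X^1$ is the process claimed to be smaller. Let $A=L^1-L^2-D^1+D^2$, and let $\varphi(u)=(u^+)^2$. We apply It\^o's formula to $\varphi(\Delta^{12})$, splitting each jump into the noise jump followed by the jump of $A$.

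By convexity, the contribution of $A$ is at most $\int\varphi'(\Delta^{12}_s)dA_s$. This is nonpositive, because $L^1$ and $D^2$ increase only when $\Delta^{12}_s\le0$. When $\Delta^{12}_{s-}\le0$, a noise jump keeps the difference nonpositive by Assumption \ref{ass:coef}-(ii), so it contributes nothing. When $\Delta^{12}_{s-}>0$, the drift, diffusion and compensator terms are at most $C\varphi(\Delta^{12}_{s-})$. Hence $\varphi(\Delta^{12}_t)$ is at most $C\int_0^t\varphi(\Delta^{12}_s)ds$ plus a local martingale. Localization and Gronwall's lemma give $\Delta^{12}\le0$.

Finally, by (ii), a controlled solution with coefficients truncated at $n$ stays in $[0,n]$ before $T_n$. So it solves the original equation on $[0,T_n]$. Since $T_n\to\infty$, the truncation can be removed in (i) and (ii).
\end{proof}

\begin{lemma}\label{lem:ell}
\begin{itemize}
\item[(i)] We have $\ell(0+)\ge r^2\int_0^\infty e^{-rt}\E[Z^\downarrow_t]dt$. In particular, $\ell(0+)=\infty$ if $Z$ has unbounded variation.
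\item[(ii)] If $\sigma>0$ on $\R_+$, then $\ell$ is strictly decreasing.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Start $X^b$ at $b$. Since $0\le X^b\le b$, equation \eqref{state} and Doob's inequality show that $D^b-L^b\to Z$ as $b\downarrow0$, locally uniformly in time and in probability. Pass to an almost surely convergent sequence. The negative variation of $D^b-L^b$ is at most $L^b$, and negative variation is lower semicontinuous under pointwise convergence. So $\liminf L^b_t\ge Z^\downarrow_t$. Now apply Fatou's lemma to $\ell(b)=r^2\int_0^\infty e^{-rt}\E_b[L^b_t]dt$.

(ii) We know that $\ell$ is nonincreasing. Suppose that it is constant on an interval $[a,c]$ with $a<c$, and take $a$ minimal. By (i), $a>0$. Let $w$ be the function $W_c$ for $f=0$ and $k=1$. By \eqref{repr}, $w$ is nondecreasing, equals $w(c)$ on $[a,\infty)$, and is smaller than $w(c)$ on $(0,a)$.

Let $X^1\le X^2$ be the processes with barrier $c$ started at $a$ and at $c$. Put $\tau=t\wedge\inf\{s:X^1_s\le a/2\}$. Neither process is reflected at zero before $\tau$, so
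\[
\E\big[e^{-r\tau}\big(w(X^i_\tau)-\Delta L^i_\tau\big)\big]=w(c),\qquad i=1,2 .
\]
By Assumption \ref{ass:coef}-(ii), $\Delta L^1_\tau\ge\Delta L^2_\tau$. Hence $w(X^1_\tau)=w(X^2_\tau)$ almost surely. As $t\downarrow0$, the event $\{\tau=t,\ X^2_t>a\}$ has probability tending to one. It follows that $\P(X^1_t\ge a)\to1$.

On the other hand, $X^1_t-a$ differs by $o(\sqrt t)$ in probability from the L\'evy process with coefficients frozen at $a$. The drift and jump parts of that process are also $o(\sqrt t)$ in probability. So $(X^1_t-a)/\sqrt t$ converges in law to a centered normal variable with variance $\sigma^2(a)>0$. Thus $\P(X^1_t\ge a)\to1/2$, a contradiction.
\end{proof}

\end{document}
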